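# On the Critical Inflation of Linear Thompson Sampling with Two Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequentist guarantees for Linear Thompson Sampling (LinTS) in dimension $d$ multiply the posterior standard deviation by an inflation factor of order $\sqrt d$. Hamidi and Bayati showed that some inflation is needed: the algorithm's own choices bias its estimate, and a sequence of two-action problems fixed in advance turns this bias into linear regret. We ask how much of the bias survives once the posterior is inflated. We prove that inflation also shrinks the bias, and that for two actions per round the critical inflation is $d^{1/4}$, up to logarithmic factors. At that level, unmodified LinTS has frequentist regret $\widetilde{\mathcal O}(d^{3/4}\sqrt T)$ on every sequence of action pairs fixed in advance, with no diversity or margin assumption. The previous bound for this setting was $\widetilde{\mathcal O}(d\sqrt T)$. We also prove a matching lower bound for every choice of inflation and regularization. The main step shows that the design matrices LinTS can produce form a set of small metric entropy.

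## 1. Introduction

Many online experiments repeat one binary decision: treat or do not treat, show the old page or the new one. The two options are described by features that change from one customer to the next, and the number of features $d$ can be large. Thompson sampling (Thompson 1933) is a standard way to run such experiments. Its linear version, LinTS, draws a parameter from a Gaussian distribution centered at the ridge estimate and plays the action that is best for the draw.

The frequentist analyses of Agrawal and Goyal (2013) and Abeille and Lazaric (2017) multiply the standard deviation of this Gaussian by an *inflation* factor $\iota$ of order $\sqrt d$. The resulting regret over $T$ rounds is $\widetilde{\mathcal O}(d^{3/2}\sqrt T)$ for general action sets and $\widetilde{\mathcal O}(d\sqrt T)$ for two actions per round. When the pairs of actions are fixed in advance, the minimax regret is $\widetilde\Theta(\sqrt{dT})$ (Auer 2002, Chu et al. 2011).

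Hamidi and Bayati (2020) explained why inflation cannot be dropped. Their first example offers at most two actions per round. A single randomized choice between two coordinates leaves a small *randomization bias* in the estimate. Over $d$ independent blocks these biases add up to order $\sqrt d$ standard deviations, and LinTS then ignores a good action for an exponentially long time. The size of this bias matches the usual inflation, which suggests that $\sqrt d$ is the right amount.

That bias, however, is computed at $\iota=1$. An inflated algorithm pays less attention to its estimate when it chooses, so its choices should bias the estimate less. *How large is the randomization bias of the inflated algorithm, and how much inflation is needed to cover it?*

We answer this question for two actions per round, under the usual frequentist normalization $\|\Theta^\star\|_2\le1$.

- With inflation $\iota=\widetilde\Theta(d^{1/4})$ and ridge parameter $\iota^2$, LinTS has regret $\widetilde{\mathcal O}(d^{3/4}\sqrt T)$ on every sequence of pairs fixed in advance (Theorem 2).
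- With inflation below $d^{1/4}$ by a logarithmic factor, its worst-case regret is nearly linear. No choice of the two parameters gives a rate better than $d^{3/4}\sqrt T$, up to logarithmic factors (Theorem 1).

Thus optimally tuned LinTS has worst-case regret $\widetilde\Theta(d^{3/4}\sqrt T)$ in this setting, the geometric mean of the minimax rate and the previous guarantee. To our knowledge, this is the first bound for unmodified LinTS on arbitrary pairs of actions whose dependence on $d$ is sublinear.

### 1.1. Other related literature

Earlier improvements on the frequentist regret of LinTS restrict the geometry or change the algorithm. Abeille et al. (2025) remove inflation for smooth, strongly convex action sets. Hamidi and Bayati (2020) reduce it when the optimal action is diverse and the posterior covariance is well conditioned. Zhang (2022) tilts the posterior toward optimistic models. Gopalan (2026) obtains regret $\mathcal O(d\sqrt T)$ for any fixed compact action set by freezing the sampling mean during long stages. We leave the algorithm unchanged. Our tuning is a tempered posterior, a view of inflation discussed by Jaiswal et al. (2026).

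Nie et al. (2018) showed that adaptive sampling biases sample means downward. For general adaptive designs, Lattimore (2023) proved that a factor $\sqrt d$ is unavoidable in confidence intervals, even in one fixed direction. Halder et al. (2025) and Yan and Zhong (2026) show that added optimism, such as variance inflation, stabilizes Thompson sampling in multi-armed bandits, which gives asymptotically valid inference. We need a finite-time statement with sharp dependence on dimension.

Our proof borrows several ideas. That randomized or briefly describable selections have small bias is a theme of adaptive data analysis (Dwork et al. 2015, Russo and Zou 2016). Correcting a public approximation only when it errs follows Hardt and Rothblum (2010). The dyadic treatment of time follows Dwork et al. (2010), and rank-one updates under the log-determinant divergence appear in Davis et al. (2007). We combine these tools with Dudley's chaining and a stability inequality for two actions.

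### 1.2. Organization

Section 2 gives the model. Section 3 explains the exponent $1/4$ and states the lower bound. Section 4 states the upper bound and its main steps. Section 5 concludes, and the appendices contain the proofs.

## 2. Setting and Notation

Throughout, $d\ge2$, $T\ge\max(d,3)$ and $L:=\log T$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. We write $\|x\|_B^2:=x^\top Bx$, and $\pm X\preceq B$ means $-B\preceq X\preceq B$. The standard normal density and distribution function are $\varphi$ and $\Phi$. The standard basis of $\mathbb R^d$ is $e_1,\dots,e_d$.

An *instance* consists of a parameter $\Theta^\star$ and deterministic pairs $\{a_t,b_t\}$, $t\le T$, all in the unit ball of $\mathbb R^d$. We allow $a_t=b_t$, in which case the action is *forced*. Random pairs drawn independently of the noise and the algorithm are covered by conditioning on them.

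In round $t$ the learner sees the pair, chooses $A_t$ from it, and observes $Y_t=\langle A_t,\Theta^\star\rangle+\varepsilon_t$. Let $\mathcal F_t$ be the history before round $t$, and let $\mathbb E_t:=\mathbb E[\,\cdot\mid\mathcal F_t]$. We assume $\mathbb E[e^{s\varepsilon_t}\mid\mathcal F_t,A_t]\le e^{s^2/2}$ for all real $s$. The regret is
$$
\operatorname{Regret}(T):=\sum_{t=1}^T\mathbb E\Big[\max_{y\in\{a_t,b_t\}}\langle y,\Theta^\star\rangle-\langle A_t,\Theta^\star\rangle\Big].
$$

> **Algorithm 1** (LinTS with ridge parameter $\lambda>0$ and inflation $\iota>0$). In round $t$:
>
> 1. Set $V_t=\lambda I+\sum_{j<t}A_jA_j^\top$ and $\widehat\Theta_t=V_t^{-1}\sum_{j<t}A_jY_j$.
> 2. Sample $\widetilde\Theta_t\sim\mathcal N(\widehat\Theta_t,\iota^2V_t^{-1})$.
> 3. Play the action in $\{a_t,b_t\}$ that has the larger inner product with $\widetilde\Theta_t$.

This is Algorithm 1 of Hamidi and Bayati (2020), whose $\lambda$ is the reciprocal of ours. With $E_t:=\widehat\Theta_t-\Theta^\star$ and $S_t:=\sum_{j<t}A_j\varepsilon_j$, we have
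$$
V_tE_t=S_t-\lambda\Theta^\star.\tag{1}
$$
Put $v_t:=a_t-b_t$ and $\sigma_t:=\|v_t\|_{V_t^{-1}}$. Given $\mathcal F_t$, the action $a_t$ is played with probability
$$
p_t=\Phi(x_t),\qquad x_t:=\frac{\langle v_t,\Theta^\star\rangle+\langle v_t,E_t\rangle}{\iota\sigma_t},\tag{2}
$$
where $x_t:=0$ if $v_t=0$. Finally, let
$$
q_t:=1-p_t,\qquad M_t:=p_ta_ta_t^\top+q_tb_tb_t^\top,\qquad W_t:=\lambda I+\sum_{j<t}M_j .
$$

## 3. Randomization bias fades with inflation

### 3.1. Intuition

In the first example of Hamidi and Bayati (2020), with parameter variance $\sigma^2$ and noise variance $\tau^2$, the bias of one block is proportional to
$$
\frac{\sigma^2-\tau^2}{\sqrt{\sigma^2+\tau^2+2}}.
$$
The number $2$ in the denominator comes from the variance of the posterior sample. Under inflation it becomes $2\iota^2$. Stacking $d$ blocks therefore gives a bias of about $\sqrt d/\iota$ standard deviations, while the sample can overcome a bias of about $\iota$. The two quantities meet at $\iota=d^{1/4}$.

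This calculation concerns one example with one adaptive step per block. It leads to the following lower bound. Section 4 shows that no other sequence of pairs does substantially more harm.

**Theorem 1.** *There are absolute constants $c,c_1,d_0>0$ such that the following holds for all $d\ge d_0$, $T\ge d^3$, $\lambda>0$ and $\iota>0$, with independent standard normal noise.*

*(a) If $\iota\sqrt L\le c_1d^{1/4}$, some instance has $\operatorname{Regret}(T)\ge cT/\sqrt L$.*

*(b) Some instance has $\operatorname{Regret}(T)\ge c\min(\iota,\sqrt d)\sqrt{dT}$.*

*Consequently, the worst-case regret is $\Omega(d^{3/4}\sqrt{T/L})$ for every $\lambda$ and $\iota$.*

### 3.2. Example 1: Stacked biased blocks

We adapt the construction of Hamidi and Bayati so that it works for all $\lambda\le d$. Let $\Theta^\star=e_d$, and let $\eta>0$ be a small absolute constant. For each $i<d$ in turn, force the action $\sqrt{\lambda/d}\,e_i$ for $d$ rounds, and then offer $\{0,\sqrt{\eta\lambda/d}\,e_i\}$ for $d$ rounds. Let $U_i$ be $\sqrt\lambda$ times the $i$-th coordinate of the estimate at the end of this block.

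**Lemma 1.** *If $(1+\iota)^2\le d$, then $U_1,\dots,U_{d-1}$ are independent, $\mathbb E U_i^2\le1$, and $\mathbb EU_i\le-c/(1+\iota)$.*

In all remaining rounds, offer $\{0,y\}$ with
$$
y=\frac1{\sqrt2}\Big(e_d+\frac1{\sqrt{d-1}}\sum_{i<d}e_i\Big).
$$
The action $y$ is optimal, but the accumulated bias makes it look bad.

### 3.3. Examples 2 and 3: Shrinkage and over-exploration

Two simpler examples cover the other tunings.

In *Example 2*, $\Theta^\star=(e_1+2e_2)/3$. We force $e_1$ for $\lfloor T/2\rfloor$ rounds and then offer $\{0,(e_2-e_1)/\sqrt2\}$. When $\lambda$ is large, LinTS is too confident that the second coordinate is near zero.

In *Example 3*, all pairs have the form $\{\alpha e_i,-\alpha e_i\}$. The design is then deterministic, and inflation only causes mistakes.

Appendix A combines the three examples to prove Theorem 1.

## 4. Thompson Sampling with Fourth-Root Inflation

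We now take $\lambda=\iota^2$. With this choice, Algorithm 1 is posterior sampling for the prior $\mathcal N(0,I)$ and a Gaussian likelihood of variance $\iota^2$.

**Theorem 2.** *There is an absolute constant $C_0$ such that, if $\iota\ge C_0d^{1/4}L^{9/4}$ and $\lambda=\iota^2$, then on every instance*
$$
\operatorname{Regret}(T)\le C\iota L\sqrt{dT}.
$$
*In particular, the smallest such $\iota$ gives $\operatorname{Regret}(T)\le Cd^{3/4}\sqrt T\,(\log T)^{13/4}$.*

When $\iota^2>dL$, the usual confidence ellipsoid suffices. For the rest of this section we therefore assume
$$
\lambda=\iota^2,\qquad C_0d^{1/4}L^{9/4}\le\iota\le\sqrt{dL},\qquad C_0\ge300.\tag{3}
$$
The constants in the lemmas and propositions below do not depend on $C_0$. Theorem 2 rests on the next result, which shows that the order $\sqrt d/\iota$ from Section 3.1 is the worst possible. Let $\mathcal Y:=\{a_j,b_j,v_j:j\le T\}$.

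**Proposition 1 (Error in fixed directions).** *If $C_0$ is large enough, then with probability at least $1-C/T$, for all $t\le T$ and $y\in\mathcal Y$,*
$$
|y^\top V_t^{-1}S_t|\le C_1\frac{\sqrt d\,L^{9/2}}{\iota}\|y\|_{V_t^{-1}}
\qquad\text{and}\qquad
|\langle y,E_t\rangle|\le2\iota\|y\|_{V_t^{-1}},
$$
*where $C_1$ is an absolute constant.*

If $V_t$ were deterministic, $y^\top V_t^{-1}S_t$ would be the value of a scalar martingale, and no power of $d$ would appear. We show that $V_t$ is close to a member of a small deterministic set, at every scale. Let
$$
\mathcal D:=\Big\{\delta_k=\frac{2^{-k}}{300L}:\ k=0,1,\dots,\ \ \delta_k\ge\frac1\iota\Big\},
$$
and let $\mathcal H_t$ be the event that $|\langle a_j,E_r\rangle|\le2$ and $|\langle b_j,E_r\rangle|\le2$ for all $r<t$ and $j\le T$.

**Proposition 2 (Entropy of the design).** *There are deterministic sets $\mathcal V_t(\delta)$ of positive definite matrices, for $t\le T$ and $\delta\in\mathcal D$, with*
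$$
\log|\mathcal V_t(\delta)|\le\frac{CdL^5}{\delta^2\iota^2},
$$
*such that the following holds with probability at least $1-C/T$. For every $t$ at which $\mathcal H_t$ holds and every $\delta\in\mathcal D$, some $B\in\mathcal V_t(\delta)$ satisfies $\pm(B-V_t)\preceq70\delta L\,V_t$.*

In a chaining argument, scale $\delta$ then costs about $\delta\cdot\sqrt d/(\delta\iota)=\sqrt d/\iota$. The events $\mathcal H_t$ are established along the way by induction.

**Describing a run briefly.** To prove Proposition 2 we use an encoder that watches the run and writes a short record. It is used only in the analysis. By (2), the choice probability depends on the data through a variance, $\sigma_t^2$, and a mean error, $\langle v_t,E_t\rangle$. The encoder maintains approximations of both and records a correction whenever one of them is inaccurate.

A *dyadic interval of level $k$* is a set of rounds $[1+i2^k,\,1+(i+1)2^k)\subseteq[1,T]$, with $i,k\ge0$. For $t\le T$, the binary expansion of $t-1$ splits $[1,t)$ into at most $J:=\lceil\log_2T\rceil$ dyadic intervals of distinct levels. Call this family $\mathcal I_t$.

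> **Algorithm 2** (Encoder at accuracy $\delta\in\mathcal D$). Start with $P=\bar V_1=\lambda I$ and with $N_I=0\in\mathbb R^d$ for each dyadic interval $I$. Put $\omega:=\delta\iota/(4J)$. In round $t$:
>
> 1. *Variance corrections.* Write $\rho(y):=\|y\|^2_{V_t^{-1}}/\|y\|^2_{P^{-1}}-1$. While some nonzero $y\in\{a_t,b_t,v_t\}$ has $|\rho(y)|>\delta$, set
> $$P\leftarrow P-\operatorname{sign}(\rho(y))\,\frac\delta2\,\frac{yy^\top}{\|y\|^2_{P^{-1}}}.$$
> Record $t$, which of the three vectors was used, and the sign.
> 2. *Mean corrections* (skipped if $v_t=0$). Let $u:=\bar V_t^{-1}v_t/\|v_t\|_{\bar V_t^{-1}}$. For $I=[s,r)$, let $X_I:=\bar V_rE_r-\bar V_sE_s$. While some $I=[s,r)\in\mathcal I_t$ has $|\langle u,X_I-N_I\rangle|>\omega$, set
> $$N_I\leftarrow N_I+\operatorname{sign}(\langle u,X_I-N_I\rangle)\,\omega\bar V_ru.$$
> Record $t$, the level of $I$, and the sign.
> 3. *Prediction.* If $v_t=0$, put $\bar p_t=1/2$. Otherwise let $\bar n_t$ be the point closest to zero in the interval
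> $$\|v_t\|_{\bar V_t^{-1}}\Big(\Big\langle u,\sum_{I\in\mathcal I_t}N_I-\lambda\Theta^\star\Big\rangle+[-J\omega,J\omega]\Big),$$
> and put $\bar x_t:=(\langle v_t,\Theta^\star\rangle+\bar n_t)/(\iota\|v_t\|_{P^{-1}})$ and $\bar p_t:=\Phi(\bar x_t)$.
> 4. *Update.* With $\bar M_t:=\bar p_ta_ta_t^\top+(1-\bar p_t)b_tb_t^\top$, set $P\leftarrow P+\bar M_t$ and $\bar V_{t+1}=\bar V_t+\bar M_t$.

The run affects the encoder's state only through the choice of corrections. Hence $\bar V_t$ is a deterministic function of the instance and of the record written before round $t$. This is where we use that the pairs are fixed in advance.

Call round $t$ *regular* if $\pm(V_r-W_r)\preceq(\sqrt{2L}/\iota)W_r$ for all $r\le t$. This event belongs to $\mathcal F_t$. We stop the encoder at the first round that is not regular. With high probability there is no such round (Lemma 4).

**Lemma 2 (Accuracy).** *In a regular round $t$, both loops terminate, and*
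$$
\pm(\bar V_t-V_t)\preceq70\delta L\,V_t,\qquad|\bar p_t-p_t|\le60\delta L\min(p_t,q_t)+T^{-4}.
$$

**Why few corrections are needed.** An error in the covariance changes the choice probabilities, and these change the next covariance. This feedback could amplify a small dependence on the noise into a large one. The next lemma shows that, with two actions, new data erase covariance errors faster than the feedback creates them.

**Lemma 3 (Stability with two actions).** *In a regular round $t$, let $P$ be the matrix after Step 1. Put $D:=V_t^{-1}-P^{-1}$ and $g(y):=\min(y^\top DPDy,\,1)$. Then*
$$
\operatorname{tr}\big(D(\bar M_t-M_t)\big)\le\frac34\,\mathbb E_t\,g(A_t)+\frac{400L}{\iota^2}\,\mathbb E_t\langle A_t,E_t\rangle^2+T^{-4}.
$$

The left side is the growth that feedback causes in the log-determinant divergence between $P$ and $V_t$. Up to second-order terms, the new observation lowers that divergence by at least $0.9\,\mathbb E_tg(A_t)$ in expectation. Since $3/4<0.9$, only the terms of order $1/\iota^2$ accumulate.

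## 5. Conclusion and Discussion

Inflation helps LinTS in two ways: it covers the randomization bias, and it reduces that bias. For pairs of actions fixed in advance, the two effects balance at $d^{1/4}$, and the best worst-case regret of the algorithm is $\widetilde\Theta(d^{3/4}\sqrt T)$. In modeling terms, it is enough to overstate the noise variance by a factor of about $\sqrt d$.

We have not optimized the logarithmic factors, so the gain is in the exponent of $d$ and is not a numerical tuning rule. The upper bound uses $\lambda=\iota^2$, which keeps any single observation from changing the posterior much. We do not know whether it holds for $\lambda=1$. It also does not cover action sets chosen in response to the run. Finally, Lemma 3 relies on having two actions, and we leave open how the critical inflation grows with the number of actions.

## Appendix A. Proofs of Section 3

**Proof of Lemma 1.** During the blocks $V_t$ is diagonal. Each block therefore depends only on its own noises and its own coordinate of the samples, which gives independence.

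Fix a block. Let $I_j$ indicate that the nonzero action is chosen in its $j$-th unforced round, and let $H_j:=(\eta/d)\sum_{l<j}I_l$. Let $Z_j$ be $\lambda^{-1/2}$ times the block's coordinate of $S_t$ just before that round. Then $Z_1\sim\mathcal N(0,1)$ and $Z_{j+1}=Z_j+\sqrt{\eta/d}\,I_j\varepsilon'_j$, where $\varepsilon_j'$ is a fresh standard normal variable. The conditional probability of $I_j=1$ is
$$
\pi_j=\Phi\Big(\frac{Z_j}{\iota\sqrt{2+H_j}}\Big).
$$
With $Z:=Z_{d+1}$ and $H:=H_{d+1}$, we have $U_i=Z/(2+H)$. Take $\eta\le1/40$. Then $\mathbb EU_i^2\le(1+\eta)/4\le1$.

Put $K:=H-\eta/2$. Since $Z-Z_j$ has mean zero given $I_j$ and the past,
$$
\mathbb E[ZK]=\frac\eta d\sum_{j=1}^d\mathbb E\big[Z_j(\pi_j-\tfrac12)\big].
$$
Each product $Z_j(\pi_j-\frac12)$ is nonnegative. When $|Z_j|\ge1/2$, it is at least $\frac12(\Phi(1/(4\iota))-\frac12)\ge c/(1+\iota)$. By Chebyshev's inequality, $\mathbb P(|Z_j|\ge1/2)\ge\mathbb P(|Z_1|\ge1)-4\eta\ge1/5$. Hence $\mathbb E[ZK]\ge c\eta/(1+\iota)$.

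Next write
$$
K=\frac\eta d\sum_j(I_j-\pi_j)+\frac\eta d\sum_j(\pi_j-\tfrac12).
$$
By Azuma's inequality, the first term has $L^4$ norm at most $C\eta/\sqrt d$. For the second, $|\pi_j-\frac12|\le\min(1,|Z_j|/\iota)$ and $\mathbb EZ_j^4\le C$. As $\sqrt d\ge1+\iota$, we get $(\mathbb EK^4)^{1/4}\le C\eta/(1+\iota)$.

Let $m:=2+\eta/2$. We use $\mathbb EZ=0$ and the identity $\frac1{m+K}=\frac1m-\frac K{m^2}+\frac{K^2}{m^2(m+K)}$ to obtain
$$
m^2\,\mathbb EU_i\le-\mathbb E[ZK]+\mathbb E\big[|Z|K^2\big]\le-\frac{c\eta}{1+\iota}+\frac{C\eta^2}{(1+\iota)^2}.
$$
Here $c$ and $C$ do not depend on $\eta$, so a small enough $\eta$ proves the claim. ∎

**Proof of Theorem 1.** We begin with Example 3. Suppose that coordinate $i$ has value $\theta>0$ and has been observed only in $N$ rounds with the pair $\{\pm\alpha e_i\}$. The $i$-th coordinate of the next sample is Gaussian, with mean $\theta\alpha^2N/(\lambda+\alpha^2N)$ and variance at least $\iota^2/(\lambda+\alpha^2N)$. The wrong action, which costs $2\alpha\theta$, is therefore chosen with probability at least
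$$
\Phi\Big(-\frac{\theta\alpha^2N}{\iota\sqrt{\lambda+\alpha^2N}}\Big).\tag{4}
$$

*Part (b).* Let every coordinate of $\Theta^\star$ equal $d^{-1/2}$, and let $\alpha=\min(\iota,\sqrt d)\,d/\sqrt T\le1$. Give each coordinate $\lfloor T/d\rfloor$ rounds, and force the action $0$ in any remaining rounds. Since $\theta\alpha\sqrt N\le\iota$, the probability (4) is at least $\Phi(-1)$. The regret is at least $\Phi(-1)\alpha\theta T$, as required.

*Part (a).* We use the trapping argument of Hamidi and Bayati (2020). Suppose that the pair is $\{0,y\}$ from some round $t_0\le T/2+1$ onward, where $\|y\|_2=1$ and $\langle y,\Theta^\star\rangle\ge1/5$. Suppose also that
$$
\mathbb P\big(\sqrt\lambda\,\langle y,\widehat\Theta_{t_0}\rangle\le-2\iota\sqrt L\big)\ge\tfrac12.\tag{5}
$$
Playing $0$ leaves the state unchanged, and $\|y\|_{V_{t_0}^{-1}}\le\lambda^{-1/2}$. On the event in (5), each round thus has probability at most $T^{-2}$ of being the first in which $y$ is played. The regret is then at least $T/30$.

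Take $c_1\le1/60$. There are three cases.

*Case 1: $\lambda\le d$.* Use Example 1, whose blocks take at most $2d^2\le T/2$ rounds. By Lemma 1 and Chebyshev's inequality, with probability at least $3/4$,
$$
\sqrt{2\lambda}\,\langle y,\widehat\Theta_{t_0}\rangle=\frac1{\sqrt{d-1}}\sum_{i<d}U_i\le2-\frac{c\sqrt{d-1}}{1+\iota}.
$$
We have $(1+\iota)(2+3\iota\sqrt L)\le6+6c_1^2\sqrt d$. For small $c_1$ and large $d_0$, the right side above is therefore at most $-3\iota\sqrt L$, and (5) holds.

*Case 2: $\lambda>d$ and $\iota\sqrt L\le T/(60\sqrt\lambda)$.* Use Example 2, and let $n=\lfloor T/2\rfloor$. With probability $1/2$ the noises in the forced rounds have a nonnegative sum. In that case $y=(e_2-e_1)/\sqrt2$ satisfies
$$
\sqrt\lambda\,\langle y,\widehat\Theta_{n+1}\rangle\le-\frac{\sqrt\lambda\,n}{3\sqrt2(\lambda+n)}\le-\frac1{30}\min\Big(\sqrt\lambda,\frac T{\sqrt\lambda}\Big)\le-2\iota\sqrt L .
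$$
Again (5) holds.

*Case 3: $\iota\sqrt L>T/(60\sqrt\lambda)$.* Let $\Theta^\star=e_1$ and always offer $\{\pm e_1\}$. For $N\le T/(60\sqrt L)$ we have $N\le\iota\sqrt\lambda$, so (4) is at least $\Phi(-1)$. The regret is at least $cT/\sqrt L$.

The last assertion of the theorem follows from (a) when $\iota\sqrt L\le c_1d^{1/4}$, and from (b) otherwise. ∎

## Appendix B. Proofs of Section 4

We use two standard facts, both for $\lambda\ge2$. The first is the elliptical potential bound. If $B_1,\dots,B_T$ are positive semidefinite with trace at most one and $U_t=\lambda I+\sum_{j<t}B_j$, then
$$
\sum_{t\le T}\operatorname{tr}(U_t^{-1}B_t)\le2\log\det(U_{T+1}/\lambda)\le2dL.\tag{6}
$$
It follows from $\log\det(I+X)\ge\log(1+\operatorname{tr}X)\ge\frac12\operatorname{tr}X$ for $X\succeq0$ with $\operatorname{tr}X\le1$.

The second is Theorem 1 of Abbasi-Yadkori et al. (2011): with probability at least $1-e^{-s}$, we have $\|S_t\|_{V_t^{-1}}^2\le2s+\log\det(V_t/\lambda)$ for all $t$. We apply it in dimension $d$, and also in dimension one to the covariates $\langle z,A_j\rangle$ with ridge parameter $\lambda\|z\|_2^2$, for a deterministic vector $z$. Each of the following then holds for all $t\le T$ with probability at least $1-e^{-s}$:
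$$
\|S_t\|^2_{V_t^{-1}}\le2s+dL,\qquad\langle z,S_t\rangle^2\le(2s+L)\|z\|_{V_t}^2.\tag{7}
$$

We assume (3) until the proof of Theorem 2. The next two lemmas are proved in Appendix C.

**Lemma 4.** *With probability at least $1-2/T$, all rounds are regular.*

**Lemma 5 (Variation of the ridge estimate).** *Let $m_j(z):=p_j\min(\langle a_j,z\rangle^2,1)+q_j\min(\langle b_j,z\rangle^2,1)$. With probability at least $1-C/T$, for every level $k$,*
$$
\sum_{[s,r)\text{ dyadic of level }k}\Big(\|E_r-E_s\|_{V_s}^2+\sum_{j=s}^{r-1}m_j(E_r)\Big)\le CdL .
$$

**Proof of Lemma 2.** *Termination.* Define the log-determinant divergence
$$
\Psi(V,P):=\operatorname{tr}(V^{-1}P)-\log\det(V^{-1}P)-d\ \ge0.
$$
Adding $\gamma\,yy^\top/\|y\|_{P^{-1}}^2$ to $P$, with $|\gamma|\le1/2$, keeps $P$ positive definite. It changes $\Psi(V_t,P)$ by $\gamma(1+\rho(y))-\log(1+\gamma)\le\gamma\rho(y)+\gamma^2$. Therefore
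$$
\text{each variance correction lowers }\Psi(V_t,P)\text{ by at least }\delta^2/4.\tag{8}
$$
For $I=[s,r)\in\mathcal I_t$ we have $\bar V_r\preceq\bar V_t$, so $\|u\|_{\bar V_r}\le1$. Expanding the square shows that
$$
\text{each correction of }N_I\text{ lowers }\|X_I-N_I\|^2_{\bar V_r^{-1}}\text{ by at least }\omega^2.\tag{9}
$$
Both loops therefore terminate.

*The matrix bound.* We argue by induction on $t$. The bound on $|\bar p_j-p_j|$ for $j<t$ gives $\pm(\bar M_j-M_j)\preceq60\delta LM_j+T^{-4}I$. Since $60\delta L\lambda\ge1$, summing yields $\pm(\bar V_t-W_t)\preceq60\delta LW_t$. Regularity and $\delta\ge1/\iota$ give $\pm(V_t-W_t)\preceq2\delta LW_t$. As $\delta L\le1/300$, the first claim follows. In particular, $\bar V_t$ and $W_t$ both lie between $V_t/2$ and $2V_t$.

*The probability bound.* Assume $v_t\ne0$, and drop the index $t$ from scalars. We have $\bar V_tE_t=\sum_{I\in\mathcal I_t}X_I-\lambda\Theta^\star$, so the interval in Step 3 contains $n:=\langle v_t,E_t\rangle$. Its length is $2J\omega\|v_t\|_{\bar V_t^{-1}}\le\delta\iota\sigma$. Because $\bar n$ is its point closest to zero, also $|n-\bar n|\le|n|$. With $h:=(n-\bar n)/(\iota\sigma)$ and $\rho:=\rho(v_t)$, we obtain
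$$
\bar x=(x-h)\sqrt{1+\rho},\qquad|\rho|\le\delta,\qquad|h|\le\delta,\qquad|h|\sigma\le|n|/\iota.\tag{10}
$$

If $|x|>4\sqrt L$, then $\bar x$ has the same sign as $x$ and $|\bar x|\ge3\sqrt L$. Hence $|\bar p-p|\le T^{-4}$.

If $|x|\le4\sqrt L$, then $|\bar x-x|\le6\delta\sqrt L$. Every $\xi$ between $x$ and $\bar x$ satisfies $\varphi(\xi)\le e^{24\delta L}\varphi(x)$. By the mean value theorem and the Mills ratio bound $\varphi(x)\le(1+|x|)\min(p,q)$, there is such a $\xi$ with
$$
\bar p-p=\varphi(\xi)(\bar x-x),\qquad\varphi(\xi)\le2\varphi(x)\le10\sqrt L\min(p,q).\tag{11}
$$
In this case $|\bar p-p|\le60\delta L\min(p,q)$. ∎

**Proof of Lemma 3.** Drop the index $t$ and assume $v\neq0$, since otherwise $\bar M=M$. The left side equals
$$
\Gamma:=(\bar p-p)(a^\top Da-b^\top Db).
$$
After Step 1, each $y\in\{a,b\}$ satisfies
$$
\|y\|_{P^{-1}}^2\le2\|y\|_{V^{-1}}^2,\qquad|y^\top Dy|\le\|y\|_{V^{-1}}^2\le1/\lambda.\tag{12}
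$$
If $|x|>4\sqrt L$, this gives $\Gamma\le T^{-4}$. So assume $|x|\le4\sqrt L$, which implies $|\bar p-p|\le\min(p,q)$. If $g(a)=1$ or $g(b)=1$, then $\Gamma\le2\min(p,q)/\lambda\le\frac34\mathbb E_tg(A)$. We may therefore also assume that $g(y)=y^\top DPDy$ for both actions.

Let $\bar\sigma:=\|v\|_{P^{-1}}$, $\alpha:=v^\top Da/\bar\sigma$ and $\beta:=v^\top Db/\bar\sigma$. The Cauchy–Schwarz inequality gives $\alpha^2\le g(a)$ and $\beta^2\le g(b)$. Moreover,
$$
a^\top Da-b^\top Db=\bar\sigma(\alpha+\beta),\qquad\rho\bar\sigma=\alpha-\beta,\qquad\bar\sigma\sqrt{1+\rho}=\sigma.
$$
Substituting these identities into (10) and (11), we find
$$
\Gamma=\frac{\varphi(\xi)\,x\,(\alpha^2-\beta^2)}{1+\sqrt{1+\rho}}-\varphi(\xi)\,h\sigma\,(\alpha+\beta).\tag{13}
$$

In the first term of (13), only the more likely action contributes with a positive sign. If $x\ge0$, then $p\ge1/2$ and $x(\alpha^2-\beta^2)\le2|x|p\alpha^2$. If $x<0$, then $q\ge1/2$ and $x(\alpha^2-\beta^2)\le2|x|q\beta^2$. Since $|x|\varphi(x)\le0.242$ and $1+\sqrt{1+\rho}\ge1.99$, the first term is at most $\frac12\mathbb E_tg(A)$.

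By (10) and (11), the second term of (13) is at most
$$
\min(p,q)\frac{10\sqrt L|n|}\iota(|\alpha|+|\beta|)\le\min(p,q)\Big(\frac{\alpha^2+\beta^2}4+\frac{200Ln^2}{\iota^2}\Big).
$$
Here $\min(p,q)(\alpha^2+\beta^2)\le\mathbb E_tg(A)$. Also $n=\langle a,E\rangle-\langle b,E\rangle$, so $\min(p,q)n^2\le2\,\mathbb E_t\langle A,E\rangle^2$. Adding the bounds for the two terms completes the proof. ∎

**Proof of Proposition 2.** We work on the events of Lemmas 4 and 5 and on the event (15) below. Fix $\delta\in\mathcal D$ and a round $t$ at which $\mathcal H_t$ holds. We bound the number of corrections made before round $t$.

*Mean corrections.* These involve only intervals $I=[s,r)$ with $r<t$. Write
$$
X_I=(\bar V_r-\bar V_s)E_r+\bar V_s(E_r-E_s).
$$
For $0\preceq B\preceq\bar V_r$ we have $\|Bz\|_{\bar V_r^{-1}}\le\|z\|_B$. Together with $\bar V_s\preceq2V_s$, this gives
$$
\|X_I\|^2_{\bar V_r^{-1}}\le2\sum_{j=s}^{r-1}\|E_r\|^2_{\bar M_j}+4\|E_r-E_s\|_{V_s}^2.
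$$
By $\mathcal H_t$ and Lemma 2, $\|E_r\|_{\bar M_j}^2\le8m_j(E_r)+8T^{-4}$. Lemma 5 therefore bounds the sum of $\|X_I\|^2_{\bar V_r^{-1}}$ over these intervals by $CdL$ at each level. There are at most $J+1$ levels. By (9), the number of mean corrections is at most
$$
\frac{CdL^2}{\omega^2}\le\frac{CdL^4}{\delta^2\iota^2}.
$$

*Variance corrections.* The divergence $\Psi$ starts at zero and stays nonnegative. By (8), it suffices to bound its total increase during updates. Consider a round $j$, with $P$, $D$ and $g$ as in Lemma 3, and let
$$
\Delta_j:=\Psi(V_j+A_jA_j^\top,P+\bar M_j)-\Psi(V_j,P).
$$
Put $\ell:=\|A_j\|_{V_j^{-1}}^2$, $\bar\ell:=\|A_j\|_{P^{-1}}^2$ and $G:=A_j^\top DPDA_j$. Then $A_j^\top V_j^{-1}PV_j^{-1}A_j=G+2\ell-\bar\ell$. The Sherman–Morrison formula gives
$$
\Delta_j=-\frac{G+2\ell-\bar\ell}{1+\ell}+\log(1+\ell)+\operatorname{tr}(V_{j+1}^{-1}\bar M_j)-\log\det(I+P^{-1}\bar M_j).
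$$
By (12), $0\le2\ell-\bar\ell\le2\ell$ and $\ell\le1/\lambda\le0.1$. The first two terms therefore sum to at most $-0.9G-(\ell-\bar\ell)+2\ell/\lambda$. The last two sum to at most
$$
\operatorname{tr}(D\bar M_j)+\tfrac12\operatorname{tr}(P^{-1}\bar M_j)^2\le\operatorname{tr}(D\bar M_j)+\tfrac2\lambda\operatorname{tr}(V_j^{-1}\bar M_j).
$$
Define $R_j:=A_j^\top DA_j+0.9\,g(A_j)$, and note that $A_j^\top DA_j=\ell-\bar\ell$. We have shown that
$$
\Delta_j\le\operatorname{tr}\big(D(\bar M_j-M_j)\big)-0.9\,\mathbb E_jg(A_j)+(\mathbb E_jR_j-R_j)+\frac2\lambda\operatorname{tr}\big(V_j^{-1}(A_jA_j^\top+\bar M_j)\big).\tag{14}
$$

Set $R_j=0$ once the encoder has stopped. Then $|R_j|\le1$ always. Using $e^{-z}\le1-z+z^2$ for $|z|\le1$, we see that
$$
\exp\Big(\frac1{20}\sum_{j<r}(\mathbb E_jR_j-R_j)-\frac1{400}\sum_{j<r}\mathbb E_jR_j^2\Big)
$$
is a supermartingale in $r$. Since $|\mathcal D|\le CL$, Ville's inequality and a union bound show that, with probability at least $1-C/T$, for all $r\le T$ and $\delta\in\mathcal D$,
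$$
\sum_{j<r}(\mathbb E_jR_j-R_j)\le\frac1{20}\sum_{j<r}\mathbb E_jR_j^2+40L.\tag{15}
$$
By (12), $\mathbb E_jR_j^2\le2\,\mathbb E_jg(A_j)+\frac2\lambda\operatorname{tr}(V_j^{-1}M_j)$.

Now sum (14) over $j<t$, and apply (15) and Lemma 3. The coefficient of $\mathbb E_jg(A_j)$ is $0.75-0.9+0.1<0$, so
$$
\sum_{j<t}\Delta_j\le\frac{400L}{\iota^2}\sum_{j<t}\mathbb E_j\langle A_j,E_j\rangle^2+\frac2\lambda\sum_{j<t}\operatorname{tr}\big(V_j^{-1}(A_jA_j^\top+M_j+\bar M_j)\big)+CL.
$$
The second sum on the right is at most $10dL$, by (6) applied to $V_j$, $W_j$ and $\bar V_j$. For the first sum, $\mathcal H_t$ gives
$$
\mathbb E_j\langle A_j,E_j\rangle^2\le4m_j(E_j)\le8m_j(E_{j+1})+8\|E_{j+1}-E_j\|_{V_j}^2,
$$
and Lemma 5 at level $0$ bounds the total by $CdL$. Using (3), we conclude that $\sum_{j<t}\Delta_j\le CdL^2/\iota^2$. By (8), there are at most $CdL^2/(\delta\iota)^2$ variance corrections.

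*Counting.* The record written before round $t$ thus has length at most $K_\delta:=CdL^4/(\delta\iota)^2$, where $K_\delta\ge1$. Each entry takes at most $2T(J+3)$ values. Let $\mathcal V_t(\delta)$ consist of the matrices $\bar V_t$ obtained by replaying Algorithm 2 from all records of length at most $K_\delta$. This set is deterministic, and $\log|\mathcal V_t(\delta)|\le CLK_\delta$. It contains the matrix $\bar V_t$ of the actual run, which has the required accuracy by Lemma 2. ∎

**Proof of Proposition 1.** Write $\mathcal D=\{\delta_0,\dots,\delta_m\}$. Then $m+1\le CL$ and $\delta_m<2/\iota$. For $t\le T$ and $y\in\mathcal Y$, consider the following deterministic vectors:

- at scale $0$, the vectors $B^{-1}y$ with $B\in\mathcal V_t(\delta_0)$;
- at scale $k\ge1$, the vectors $(B^{-1}-B'^{-1})y$ with $B\in\mathcal V_t(\delta_k)$ and $B'\in\mathcal V_t(\delta_{k-1})$.

By (3), $dL^5/(\delta_k\iota)^2\ge L$. A union bound in (7) therefore shows that, with probability at least $1-2/T$, for all $t$, $y$, $k$ and every such vector $z$ at scale $k$,
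$$
|\langle z,S_t\rangle|\le\frac{C\sqrt d\,L^{5/2}}{\delta_k\iota}\|z\|_{V_t},\qquad\|S_t\|_{V_t^{-1}}\le\sqrt{2dL}.\tag{16}
$$
We work on this event and that of Proposition 2, and argue by induction on $t$. The event $\mathcal H_1$ holds trivially.

Suppose that $\mathcal H_t$ holds. Let $B_k\in\mathcal V_t(\delta_k)$ be the matrices given by Proposition 2, and put $w_k:=B_k^{-1}y$ and $w:=V_t^{-1}y$. Then
$$
\|w_k-w\|_{V_t}\le100\,\delta_kL\,\|y\|_{V_t^{-1}}.
$$
Decompose
$$
\langle w,S_t\rangle=\langle w_0,S_t\rangle+\sum_{k=1}^m\langle w_k-w_{k-1},S_t\rangle+\langle w-w_m,S_t\rangle.
$$
Each of the $m+2$ terms is at most $C\sqrt d\,L^{7/2}\iota^{-1}\|y\|_{V_t^{-1}}$ in absolute value. For the last term this follows from the Cauchy–Schwarz inequality and the second bound in (16). For the others it follows from the first bound in (16). This proves the first claim at time $t$.

Choose $C_0^2\ge C_1$, so that $C_1\sqrt d\,L^{9/2}/\iota\le\iota$. We also have $\lambda|y^\top V_t^{-1}\Theta^\star|\le\sqrt\lambda\|y\|_{V_t^{-1}}=\iota\|y\|_{V_t^{-1}}$. By (1),
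$$
|\langle y,E_t\rangle|\le2\iota\|y\|_{V_t^{-1}}\le2\|y\|_2.
$$
This gives the second claim at time $t$, and also $\mathcal H_{t+1}$. ∎

**Proof of Theorem 2.** For each $t$, the event $\{|\langle v_t,E_t\rangle|\le3\iota\sigma_t\}$ belongs to $\mathcal F_t$ and has probability at least $1-C/T$. This follows from Proposition 1 if $\iota^2\le dL$, and from (1) and (7) otherwise. The regret of a round is at most $2$, so the complementary events contribute at most $C$ in total.

Consider a round with $v_t\neq0$ in which the event holds. Label the actions so that $\langle v_t,\Theta^\star\rangle\ge0$. The conditional expected regret is $q_t\langle v_t,\Theta^\star\rangle$. By (2), $x_t\ge-3$ and $\langle v_t,\Theta^\star\rangle\le(x_t+3)\iota\sigma_t$. Since $p_t\ge\Phi(-3)$,
$$
q_t\sigma_t\le q_t\|a_t\|_{V_t^{-1}}+q_t\|b_t\|_{V_t^{-1}}\le\frac{\mathbb E_t\|A_t\|_{V_t^{-1}}}{\Phi(-3)}.
$$
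If $x_t\le2\sqrt L$, the conditional regret is therefore at most $C\iota\sqrt L\;\mathbb E_t\|A_t\|_{V_t^{-1}}$. If $x_t>2\sqrt L$, it is at most $2q_t\le2T^{-2}$. Finally, (6) and the Cauchy–Schwarz inequality give $\sum_t\|A_t\|_{V_t^{-1}}\le\sqrt{2dLT}$. ∎

## Appendix C. Auxiliary Proofs

**Proof of Lemma 4.** We use the following result of Tropp (2011, Section 2). If $X_j$ are adapted symmetric $d\times d$ matrices and $\log\mathbb E_je^{X_j}\preceq B_j$ with $B_j$ predictable, then $\operatorname{tr}\exp\big(\sum_{j<t}(X_j-B_j)\big)$ is a supermartingale that starts at $d$.

Let $\kappa:=\sqrt{2L}/\iota\le1$ and $Z_j:=A_jA_j^\top-M_j$. The matrix $Z_j$ is conditionally centered, has operator norm at most one, and satisfies $\mathbb E_jZ_j^2\preceq M_j$. Thus $\mathbb E_je^{\pm\kappa Z_j}\preceq I+\kappa^2M_j$, and so $\log\mathbb E_je^{\pm\kappa Z_j}\preceq\kappa^2M_j$. By Ville's inequality, with probability at least $1-2/T$, for all $t$,
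$$
\pm\kappa(V_t-W_t)\preceq\kappa^2\sum_{j<t}M_j+\log(dT)\,I\preceq\kappa^2W_t.
$$
The last step uses $\log(dT)\le2L=\kappa^2\lambda$. ∎

**Proof of Lemma 5.** We use the PAC-Bayesian method, with a new prior on each interval. For $z\in\mathbb R^d$, let
$$
\psi_j(z):=\langle z,A_j\rangle\varepsilon_j-\tfrac34\langle z,A_j\rangle^2+\tfrac15m_j(z).
$$
The noise assumption and the inequality $e^{-u/4}\le1-\min(u,1)/5$, valid for $u\ge0$, give $\mathbb E_je^{\psi_j(z)}\le1$. Let $\mu_s:=\mathcal N(E_s/2,V_s^{-1})$. For $I=[s,r)$, put
$$
F_I:=\log\int\exp\Big(\sum_{j\in I}\psi_j(z)\Big)\,\mu_s(dz).
$$
Then $\mathbb E_se^{F_I}\le1$. The intervals of one level are consecutive, so $\mathbb E\exp(\sum_IF_I)\le1$. With probability at least $1-T^{-2}$, the sum $\sum_IF_I$ over that level is at most $2L$.

We now bound $F_I$ from below. Let $V_I:=V_r-V_s$, $\Lambda_I:=\log\det V_r-\log\det V_s$ and $Q_r:=\|E_r\|_{V_r}^2$. We need four facts.

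1. By (1), $S_r-S_s=V_rE_r-V_sE_s$. Hence
$$2\langle E_r,S_r-S_s\rangle=\|E_r-E_s\|_{V_s}^2+\|E_r\|_{V_I}^2+Q_r-Q_s.$$
2. We have $\int\|z\|_{V_I}^2\,\mu_r(dz)=\frac14\|E_r\|_{V_I}^2+\operatorname{tr}(V_r^{-1}V_I)\le\frac14\|E_r\|_{V_I}^2+\Lambda_I$.
3. By the symmetry of $\mu_r$ about its mean, $\int m_j\,d\mu_r\ge\frac12m_j(E_r/2)\ge\frac18m_j(E_r)$.
4. Since $V_s\preceq V_r$, we have $\mathrm{KL}(\mu_r\|\mu_s)\le\frac18\|E_r-E_s\|_{V_s}^2+\frac12\Lambda_I$.

The Donsker–Varadhan inequality gives $F_I\ge\int\sum_{j\in I}\psi_j\,d\mu_r-\mathrm{KL}(\mu_r\|\mu_s)$. Substituting the four facts and dropping the nonnegative term $\frac1{16}\|E_r\|_{V_I}^2$, we get
$$
F_I\ge\frac18\|E_r-E_s\|_{V_s}^2+\frac1{40}\sum_{j\in I}m_j(E_r)+\frac14(Q_r-Q_s)-\frac54\Lambda_I.
$$
Over one level, the last two terms telescope. We have $Q_1=\lambda\|\Theta^\star\|_2^2\le dL$ by (3), and $\sum_I\Lambda_I\le dL$ by (6). This proves the bound for one level. A union bound over the at most $J+1$ levels completes the proof. ∎
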